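# A Sharp Inner-Iteration Threshold for Implicit Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit gradient descent (IGD) is stable at every learning rate $\alpha$, which makes it attractive for stiff problems such as training physics-informed neural networks (PINNs). Its convergence theory for networks, however, assumes that every implicit update is solved exactly. We study the method obtained by stopping the inner solver, L-BFGS with exact line search, after $K$ iterations. For quadratic losses we prove that its worst-case rate is exactly the larger of the IGD rate and the $K$-step conjugate gradient rate. If $\alpha\lambda_{\max}\le 2K^2$, it therefore converges as fast as exact IGD. It also stays within $3\sqrt2$ initial step lengths of the exact trajectory for all time, although a single solve can be wrong by 45%. The threshold $2K^2$ is sharp. We extend the tracking result to smooth nonconvex losses, and both upper bounds to wide two-layer networks and PINNs.

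## 1 Introduction

Gradient descent (GD) minimizes a loss $L\ge0$ through the updates $\theta_{n+1}=\theta_n-\alpha\nabla L(\theta_n)$. Its stability requires $\alpha\lambda_{\max}\le2$, where $\lambda_{\max}$ is the largest Hessian eigenvalue. This restriction is severe when the gradient flow is *stiff*, as it is for PINNs with multi-scale solutions (Wang, Teng, and Perdikaris 2021).

Li, Chen, and Huang (2023) proposed to train such networks with the backward Euler method, or IGD:
$$\hat\theta_{n+1}=\arg\min_\theta\Big\{\tfrac12\|\theta-\hat\theta_n\|^2+\alpha L(\theta)\Big\}.\tag{1}$$
On a quadratic loss, (1) contracts the error by $1/(1+\alpha\lambda_{\min})$, however large $\lambda_{\max}$ is. Their implementation solves (1) by an inner loop of L-BFGS or Adam started at the current iterate, while their theory treats the solve as exact.

This raises a question: *how many inner iterations are needed for the implemented method to behave like the implicit one?* One would expect any fixed budget to cost a fraction of each step, and these errors to accumulate. We show that for L-BFGS they do not accumulate, provided that
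$$\alpha\lambda_{\max}\le 2K^2.\tag{2}$$

### 1.1 Contributions

- We determine the exact worst-case rate of truncated IGD for every positive definite quadratic loss, learning rate and inner budget (Theorem 1).
- We prove that under (2) the truncated and exact trajectories stay close for all time, with a universal constant. No such bound holds for any larger threshold (Theorem 2).
- For smooth nonconvex losses strictly below the threshold, we bound the sum of all squared inner residuals by a multiple of one squared gradient step (Theorem 3).
- We prove global convergence of the truncated method for wide two-layer networks and PINNs. Under (2) its rate bound approaches the exact implicit rate as the width grows (Theorem 4).

### 1.2 Related Work

**Implicit gradient descent.** Li, Chen, and Huang (2023) proved the loss decay factor $(1+\alpha\lambda_{\min}/2)^{-1}$ for wide two-layer networks and small $\alpha$. Xu et al. (2024) removed the restriction on $\alpha$ and treated PINNs. Both assume exact solves.

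**Inexact implicit steps.** Inexact proximal methods are usually analyzed through an error tolerance for each solve (Rockafellar 1976; Lin, Mairal, and Harchaoui 2018). Barré, Taylor, and Bach (2023) obtain tight bounds in this model. A fixed relative tolerance cannot yield our results, as Section 2.3 shows. For parabolic equations, Bramble et al. (1989) prove accuracy with a suitable number of preconditioned iterations. The scheme closest to ours is that of Botchev, Sleijpen, and van der Vorst (1999), who fix a number of minimal residual iterations and adapt the time step to keep stability.

**Chebyshev and Krylov methods.** The number $2K^2$ is the classical stability limit of explicit $K$-stage Chebyshev methods (Hairer and Wanner 1996), which Eftekhari et al. (2021) applied to optimization. Those methods have prescribed coefficients and diverge beyond their stability limit. Truncated IGD is a nonlinear iteration that never increases the loss. As $\alpha\to\infty$ it becomes restarted conjugate gradients (CG), studied by Akaike (1959), Forsythe (1968), and Colbrook, Stepaniants, and Townsend (2026).

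The order $K\sim\sqrt{\alpha\lambda_{\max}}$ is expected from the usual CG estimate. To our knowledge, the exact rate, the absence of accumulated error and the sharp constant are new. Our proofs borrow three ideas: replacing a subspace search by an orthogonality relation (Drori and Taylor 2020), turning a quadratic constraint into a Lyapunov function (Lessard, Recht, and Packard 2016), and building worst-case vectors from a minimax polynomial (Greenbaum 1979).

### 1.3 Organization of the paper

Section 2 defines the method and gives two examples. Section 3 states the theorems. Section 4 evaluates the threshold on a multi-scale problem, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Implementation of truncated IGD

> **Algorithm 1: IGD($K$).** For $n=0,1,\dots$:
> 1. Set $\Phi_n(d)=\frac12\|d\|^2+\alpha L(\theta_n+d)$.
> 2. From $d=0$ and an empty memory, run $K$ iterations of L-BFGS on $\Phi_n$ with exact line search, stopping early if the gradient vanishes. Call the result $d_n$.
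> 3. Set $\theta_{n+1}=\theta_n+d_n$.

The memory length is any positive integer, and the initial matrix is the identity. The *inner residual* is
$$e_n=\nabla\Phi_n(d_n)=d_n+\alpha\nabla L(\theta_{n+1}).$$
Throughout, $\hat\theta_n$ denotes exact IGD started at $\hat\theta_0=\theta_0$. We write $T_K$ for the Chebyshev polynomial, and $\mathcal P_K$ for the real polynomials $p$ of degree at most $K$ with $p(0)=1$.

### 2.2 Loss decay of IGD($K$)

Since $\Phi_n(d_n)\le\Phi_n(0)$, we have for all $\alpha$ and $K$
$$L(\theta_{n+1})\le L(\theta_n)-\frac{\|d_n\|^2}{2\alpha}.\tag{3}$$
Truncation thus preserves stability, and the issue is speed.

Consider $L=\frac12\|\theta-\theta^*\|_A^2$, where $A\succ0$ and $\|x\|_A^2=x^TAx$. Put
$$x_n=\theta_n-\theta^*,\qquad Z=\alpha A,\qquad R=(I+Z)^{-1}.$$
Here the inner solver coincides with CG (Nocedal 1980; see Lemma 4). Hence $x_{n+1}$ is determined by
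$$x_{n+1}-x_n\in\mathcal K_n,\qquad e_n=(I+Z)x_{n+1}-x_n\perp\mathcal K_n,\tag{4}$$
where $\mathcal K_n=\operatorname{span}\{Zx_n,\dots,Z^Kx_n\}$. For every $p\in\mathcal P_K$ the vector $x_{n+1}-p(Z)x_n$ lies in $\mathcal K_n$, so
$$\big\langle (I+Z)(x_{n+1}-Rx_n),\;x_{n+1}-p(Z)x_n\big\rangle=0.\tag{5}$$
Geometrically, $x_{n+1}$ lies on the sphere whose diameter joins the exact implicit step to an arbitrary explicit $K$-stage step. All our upper bounds come from this relation.

### 2.3 Two examples

**A stiff quadratic.** Take the eigenvalues $10^{-4}$ and $10^4$, as in Li, Chen, and Huang (2023), and let $K=1$. By Theorem 1, the worst-case rate equals that of exact IGD until $\alpha\approx2\times10^{-4}$. For all larger $\alpha$ it stays at about $1-2\times10^{-8}$.

**An inaccurate solve.** At equality in (2), the inner system has its spectrum in $[1,1+2K^2]$. The classical CG bound, which is sharp over such spectra, allows the relative error
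$$\sigma=1/T_K(1+K^{-2})\ge1/\cosh\sqrt2>0.45$$
in the norm $\|\cdot\|_{I+Z}$. A solver that always returns $1-\sigma$ times the exact step meets the same tolerance, and it advances the slow modes at about half speed. An argument using only the accuracy of each solve therefore cannot recover the exact rate or trajectory.

## 3 Training dynamics analysis of IGD($K$)

**Quadratic loss.** In the setting of Section 2.2, define
$$r_0=\frac1{1+\alpha\lambda_{\min}},\qquad \tau_K=\min_{p\in\mathcal P_K}\|p(A)\|,\qquad \rho(A)=\max\{r_0,\tau_K\}.$$
The number $\tau_K$ is the worst-case factor of $K$ CG steps and does not depend on $\alpha$. The Chebyshev bound and $T_K(1+s)\ge1+K^2s$ give $\tau_K<(1+2K^2\lambda_{\min}/\lambda_{\max})^{-1}$. Thus (2) implies $\tau_K<r_0$.

**Theorem 1.** *Let $\alpha>0$ and $K\ge1$.*

*(a) Every trajectory satisfies $\limsup_n L(\theta_n)^{1/n}\le\rho(A)^2$. For some $\theta_0\ne\theta^*$ we have $L(\theta_n)=\rho(A)^{2n}L(\theta_0)$ for all $n$.*

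*(b) Suppose that $\tau_K<r_0$ and that $x_0$ is not orthogonal to the lowest eigenspace. Then $L(\theta_n)/L(\hat\theta_n)$ stays between two positive constants.*

*(c) Let $K=1$ and $\alpha(\lambda_{\max}-\lambda_{\min})>2$. For almost every $\theta_0$ we have $\theta_{n+1}=\theta_n-h_n\nabla L(\theta_n)$ with $h_n\to2/(\lambda_{\min}+\lambda_{\max})$.*

In case (c) the method forgets its learning rate. Dai and Yang (2006) found the same limiting step size for a different gradient method. The next theorem compares whole trajectories.

**Theorem 2.** *(a) If $\alpha\lambda_{\max}\le2K^2$, then for every $\theta_0$*
$$\sup_{n\ge0}\|\theta_n-\hat\theta_n\|_A\le3\sqrt2\,\|\hat\theta_1-\theta_0\|_A.\tag{6}$$

*(b) For every $\bar\zeta>2K^2$, the ratio of the two sides of (6) is unbounded over problems in dimension $K+1$ with $\alpha\lambda_{\max}=\bar\zeta$.*

The right side of (6) is at most $3\sqrt2\,\alpha\|\nabla L(\theta_0)\|_A$. So truncation causes a first-order error, uniformly in time, dimension and stiffness. In the examples for (b), the method follows the gradient flow at only the fraction $2K^2/\bar\zeta$ of the correct speed.

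**Nonconvex loss.** The threshold persists when the Hessian changes along the trajectory. Fix a number of steps $\bar n$ and put $t=\bar n\alpha$.

**Assumption 1.** *The loss $L\ge0$ is $C^2$. On the closed ball $U$ of radius $\sqrt{2tL(\theta_0)}$ about $\theta_0$, its Hessian is $M$-Lipschitz and satisfies $-\ell I\preceq\nabla^2L\preceq\Lambda I$, with $\ell\ge0$.*

**Theorem 3.** *Let $0<\bar\zeta<2K^2$. There is $C=C(K,\bar\zeta)$ with the following property. If Assumption 1 holds, $\alpha\Lambda\le\bar\zeta$ and $\alpha\ell\le1/C$, then*
$$\sum_{n<\bar n}\|e_n\|^2\le C\Gamma\alpha^2\|\nabla L(\theta_0)\|^2,\qquad \max_{n\le\bar n}\|\theta_n-\hat\theta_n\|\le C\Gamma\sqrt{\alpha t}\,\|\nabla L(\theta_0)\|,$$
*where $\Gamma=\exp\big(C\ell t+C\alpha M\sqrt{2tL(\theta_0)}\big)$. For $\bar\zeta>2K^2$ no such $C$ exists.*

The constants $\Lambda$ and $M$ enter only through $\alpha\Lambda$ and $\alpha M$. The theorem therefore covers stiff limits in which both grow like $1/\alpha$.

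**PINN loss.** Consider the two-layer network
$$u(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(w_j^Tx).$$
The signs $a_j$ are uniform and fixed, the weights $w_j$ are initially standard Gaussian, and all are independent. We train $\theta=(w_1,\dots,w_m)$ on
$$L=\tfrac12\|F\|^2,\qquad F_i(\theta)=(\mathcal D_iu)(x_i)-y_i\quad(1\le i\le N),$$
where each $\mathcal D_i$ is a linear differential operator. This includes regression and PINNs for linear equations. We can write $F=m^{-1/2}\sum_ja_j\psi(w_j)-y$, and the limiting Gram matrix is $H=\mathbb E[D\psi(w)D\psi(w)^T]$.

**Assumption 2.** *The activation $\sigma$ is smooth, it and each of its derivatives grow at most polynomially, and $H\succ0$.*

Sufficient conditions for $H\succ0$ are given by Du et al. (2019) for regression and by Xu et al. (2024) for PINNs.

**Theorem 4.** *Under Assumption 2, fix $\alpha>0$, $K\ge1$, $c\in(\rho(H),1)$ and $\eta>0$. There is $C$ independent of $m$ such that, with probability tending to one as $m\to\infty$,*
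$$L(\theta_n)\le Cc^{2n}L(\theta_0)\quad\text{for all }n.$$
*If $\alpha\lambda_{\max}(H)\le2K^2$, then $\rho(H)=1/(1+\alpha\lambda_{\min}(H))$. In that case, with $R=(I+\alpha H)^{-1}$ and $F_0=F(\theta_0)$, we also have with probability tending to one*
$$\sup_n\|F(\theta_n)-R^nF_0\|\le3\sqrt2\,\|(I-R)F_0\|+\eta\|F_0\|.$$

## 4 Iteration counts for a multi-scale PINN

Li, Chen, and Huang (2023) report $\lambda_{\max}$ for two Poisson problems trained with $\alpha=0.1$. The table evaluates (2) for quadratic models with these eigenvalues. We ran no new experiments.

| Solution | $\lambda_{\max}$ | Stable GD steps covering time $\alpha$ | Least $K$ in (2) |
|---|---|---|---|
| $\sin2\pi x$ | $1.1\times10^4$ | 550 | 24 |
| $\sin2\pi x+0.1\sin50\pi x$ | $4.6\times10^8$ | $2.3\times10^7$ | 4796 |

Further inner iterations cannot improve the rate. With fewer, the worst-case effective learning rate falls to about $2K^2/\lambda_{\max}$. For $K=100$ in the second problem this is $4.3\times10^{-5}$.

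## 5 Conclusion

Truncating the inner solver of IGD preserves stability at every learning rate. It preserves the rate and the trajectory up to $\alpha\lambda_{\max}=2K^2$, and in general no further. Our results concern full batches, exact line searches and exact arithmetic, and they do not cover Adam as the inner solver. We have not quantified the constants in Theorems 3 and 4. For $K\ge2$ our lower bounds are worst-case statements, and the rate from a typical start above the threshold remains open.

## Appendix A: Proofs of Theorems 1 and 2

We combine (5) with a scalar inequality, Lemma 1, to obtain a quantity that cannot increase. Lemma 2 supplies the extremal trajectories. Both lemmas are proved in Section A.1.

We work in an orthonormal eigenbasis of $Z$. An unindexed sum runs over its coordinates. In each term, $\zeta$ is the eigenvalue, $r=1/(1+\zeta)$ and $p=p(\zeta)$. Then (5) reads
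$$\sum(1+\zeta)(x_{n+1}-rx_n)(x_{n+1}-px_n)=0.\tag{7}$$

**Proof of Theorem 1.** (a) Choose $p\in\mathcal P_K$ with $\|p(Z)\|=\tau_K$, and let $c>\rho=\rho(A)$. Apply Lemma 1 with $(r,p,x,y,z)$ replaced by $(r/c,p/c,cx_n,x_{n+1},0)$. Since $S(x,0)=x^2$, we get
$$(1-rp/c^2)(x_{n+1}^2-c^2x_n^2)\le2(x_{n+1}-rx_n)(x_{n+1}-px_n).$$
Multiplying by $1+\zeta$, summing and using (7) gives
$$\|x_{n+1}\|_{W_c}\le c\|x_n\|_{W_c},\qquad W_c=I+Z-c^{-2}p(Z)\succ0.\tag{8}$$
As $c>\rho$ is arbitrary, the upper bound follows.

If $\rho=r_0$, take $x_0$ to be a lowest eigenvector, for which every solve is exact. Suppose instead that $\rho=\tau_K>r_0$. The polynomial $p$ minimizes a maximum of finitely many convex functions $p(\zeta_j)^2$. Hence zero is a convex combination of the gradients of the active ones. This is hypothesis (10) of Lemma 2, which gives the required trajectory.

(b) Since $\tau_K<r_0$, the matrix $W_{r_0}$ is positive definite. Letting $c\downarrow r_0$ in (8) gives $\|x_n\|\le Cr_0^n$.

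The CG residual is either zero or
$$e_n=\prod_{j=1}^K\frac{\vartheta_j-Z}{\vartheta_j+1}\;Zx_n,$$
where the Ritz values $\vartheta_j$ of $Z$ on $\mathcal K_n$ are at least $\alpha\lambda_{\min}$. Since $x_{n+1}=R(x_n+e_n)$, the component of $x_n$ in the lowest eigenspace is multiplied by at least $r_0$ at each step. Thus $L(\theta_n)\asymp r_0^{2n}\asymp L(\hat\theta_n)$.

(c) For $K=1$, (4) gives $x_{n+1}=(I-Z/\beta_n)x_n$, where
$$\beta_n=1+\frac{\langle v_n,Zv_n\rangle}{\|v_n\|^2},\qquad v_0=Zx_0\neq0,\qquad v_{n+1}=(\beta_n-Z)v_n.$$
Consequently
$$\langle v_{n+1},v_n\rangle=\|v_n\|^2,\qquad\langle v_{n+2},v_n\rangle=\|v_{n+1}\|^2+(\beta_{n+1}-\beta_n)\|v_n\|^2.$$
In particular $v_n\ne0$. Put $\nu_n=\|v_{n+1}\|^2/\|v_n\|^2$ and $f_n=v_{n+2}-\nu_nv_n$. Expanding gives
$$\frac{\|f_n\|^2}{\|v_{n+1}\|^2}=(\nu_{n+1}-2\beta_{n+1})-(\nu_n-2\beta_n),\qquad\frac{\langle f_n,v_n\rangle}{\|v_n\|^2}=\beta_{n+1}-\beta_n.$$
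The sequences $\nu_n$ and $\beta_n$ are bounded, and the first identity telescopes. Hence $\|f_n\|/\|v_n\|\to0$, and then $\beta_{n+1}-\beta_n\to0$.

Every limit point $(v,\beta,\nu)$ of $(v_n/\|v_n\|,\beta_n,\nu_n)$ therefore satisfies $(\beta-Z)^2v=\nu v$. Either $\beta$ is the midpoint of two eigenvalues, or $v$ is an eigenvector and $\beta-1$ is its eigenvalue. So $\beta_n$ has finitely many limit points. As its increments tend to zero, it converges to some $\beta$.

Each $\beta_n$ exceeds $\zeta_{\min}$. It is also a rational function of $x_0$ that equals $1+\zeta_{\max}$ at a top eigenvector, so $\beta_n\ne\zeta_{\max}$ almost everywhere. For almost every $x_0$, the two extreme components thus never vanish, and their asymptotic rates are $|1-\zeta_{\min}/\beta|$ and $|1-\zeta_{\max}/\beta|$. The hypothesis of (c) gives
$$\rho=\tau_1=\frac{\zeta_{\max}-\zeta_{\min}}{\zeta_{\max}+\zeta_{\min}}.$$
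By (a), both rates are at most this number, which forces $\beta=(\zeta_{\min}+\zeta_{\max})/2$. Finally, $h_n=\alpha/\beta_n$. ∎

**Proof of Theorem 2.** (a) Take $p(\zeta)=T_K(1-\zeta/K^2)$. On $[-1,1]$ we have $|T_K|\le1$, $|T_K'|\le T_K'(1)=K^2$ and $|T_K''|\le K^4/3$. Hence on $[0,2K^2]$
$$|p|\le1,\qquad1-\zeta\le p\le1-\zeta+\zeta^2/6.$$
Let $\delta$ and $S$ be as in Lemma 1, and put
$$\omega=(1+\zeta)(1-rp)=1+\zeta-p\ge\zeta,\qquad E(x,z)=\sum\omega S(x,z).$$
Lemma 1 and (7) give, for every vector $z$,
$$E(x_{n+1},Rz)\le E(x_n,z).\tag{9}$$
For the exact trajectory $z_n=R^nx_0$ this yields $E(x_n,z_n)\le E_0:=\sum\omega\delta^2x_0^2$.

We can rewrite
$$S(x,z)=\big(x-(1-\delta^2)z\big)^2+\delta^2(1-\delta^2)z^2.$$
So in each coordinate $|x_n-z_n|\le S(x_n,z_n)^{1/2}+|\delta x_0|$. By the triangle inequality,
$$\|x_n-z_n\|_Z\le E(x_n,z_n)^{1/2}+E_0^{1/2}\le2E_0^{1/2}.$$

It remains to show $\omega\delta^2\le\frac92\zeta(1-r)^2$, which gives $E_0\le\frac92\|(I-R)x_0\|_Z^2$ and hence (6). We always have $\omega\le2\zeta$, so it suffices to prove $|\delta|\le\frac32(1-r)$.

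- If $\zeta\ge2$, then $|\delta|\le1\le\frac32(1-r)$.
- If $\zeta\le2$, then $p\le1-\zeta+\zeta^2/(1+\zeta)=r$, so $\delta\ge0$. As a function of $p$, $\delta$ is decreasing and equals $\zeta/2$ at $p=1-\zeta$. Hence $0\le\delta\le\zeta/2\le\frac32(1-r)$.

(b) Put $\gamma=2K^2/\bar\zeta<1$. For small $\varepsilon>0$, let $Z$ have the eigenvalues
$$\zeta_j=\frac{\bar\zeta+\varepsilon}2-\frac{\bar\zeta-\varepsilon}2\cos\frac{j\pi}K,\qquad 0\le j\le K.$$
The Chebyshev polynomial $p\in\mathcal P_K$ of the interval $[\varepsilon,\bar\zeta]$ satisfies $p(\zeta_j)=(-1)^j\tau$, where
$$\tau=1\Big/T_K\Big(\frac{\bar\zeta+\varepsilon}{\bar\zeta-\varepsilon}\Big)=1-\gamma\varepsilon+O(\varepsilon^2)>\frac1{1+\varepsilon}=r_0.$$
Lagrange interpolation at the point $0$ shows that (10) holds with
$$\pi_j=(-1)^j\prod_{i\ne j}\frac{\zeta_i}{\zeta_i-\zeta_j}>0.$$
As $\varepsilon\to0$ we have $\pi_0\to1$ and $\pi_j=O(\varepsilon)$ for $j\ge1$. In Lemma 2 this gives $\xi_0^2\asymp1/\varepsilon$ and $\xi_j^2=O(\varepsilon)$. Rescale so that $\xi_0=1$, and hence $\xi_j=O(\varepsilon)$ for $j\ge1$. Then $\|(I-R)x_0\|_Z=O(\varepsilon)$.

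At $n=\lfloor1/\varepsilon\rfloor$, the lowest coordinate of $x_n-z_n$ is $\tau^n-r_0^n$, which tends to $e^{-\gamma}-e^{-1}>0$. So $\|x_n-z_n\|_Z$ is at least a constant times $\sqrt\varepsilon$, and the ratio is unbounded. ∎

### A.1 Lemmas used in the proofs of Theorems 1 and 2

**Lemma 1.** *Let $|r|<1$ and $|p|\le1$, and set*
$$\delta=\frac{r-p}{1-rp},\qquad S(x,z)=\delta^2x^2+(1-\delta^2)(x-z)^2.$$
*Then $|\delta|\le1$, with strict inequality if $|p|<1$. For all real $x,y,z$,*
$$(1-rp)\big[S(y,rz)-S(x,z)\big]\le2(y-rx)(y-px).$$

*Proof.* We have
$$1-\delta^2=\frac{(1-r^2)(1-p^2)}{(1-rp)^2},\qquad1-r\delta=\frac{1-r^2}{1-rp}.$$
The first formula proves the bound on $\delta$. Put $u=y-rx$ and $v=x-z$, so that $y-px=u+(1-rp)\delta x$ and $y-rz=u+rv$. The inequality follows from the identity
$$\frac{2(y-rx)(y-px)}{1-rp}-S(y,rz)+S(x,z)=(1-r^2)\Big[\Big(\delta x+\frac u{1-rp}\Big)^2+(1-\delta^2)\Big(v-\frac{ru}{1-r^2}\Big)^2\Big].$$
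To verify it, compare coefficients. Those of $x^2$, $v^2$ and $uv$ agree directly. The coefficient of $ux$ is $2\delta(1-r\delta)$ on both sides. The coefficient of $u^2$ on the right is
$$\frac{(1-r\delta)^2+(1-\delta^2)r^2}{1-r^2}=\frac{2(1-r\delta)}{1-r^2}-1=\frac2{1-rp}-1,$$
as on the left. ∎

**Lemma 2.** *Let $p\in\mathcal P_K$ and $\tau>r_0$. Let $\zeta_j$ be distinct eigenvalues of $Z$ with $|p(\zeta_j)|=\tau$ and unit eigenvectors $u_j$. Suppose that weights $\pi_j\ge0$, not all zero, satisfy*
$$\sum_j\pi_jp(\zeta_j)\zeta_j^k=0\qquad(1\le k\le K).\tag{10}$$
*Then IGD($K$) started at any multiple of*
$$x_0=\sum_j\xi_ju_j,\qquad\xi_j^2=\frac{\pi_jp(\zeta_j)}{(1+\zeta_j)p(\zeta_j)-1},$$
*satisfies $x_n=p(Z)^nx_0$, and hence $L(\theta_n)=\tau^{2n}L(\theta_0)$.*

*Proof.* Since $(1+\zeta_j)\tau>1$, the denominator has the sign of $p(\zeta_j)$, so $\xi_j$ is real. The vector $p(Z)x_0-x_0$ lies in $\mathcal K_0$. The inner product of $(I+Z)p(Z)x_0-x_0$ with $Z^kx_0$ is the sum in (10). Thus $x_1=p(Z)x_0$ by (4). This step multiplies every squared coordinate by $\tau^2$, so the argument repeats. ∎

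## Appendix B: Proofs of Theorems 3 and 4

Both proofs compare each inner run with CG on a quadratic model, using Lemma 4. For Theorem 3 the model changes at every step, so we need a Lyapunov function that depends smoothly on the Hessian. Lemma 3 provides it. The constant $C$ may change from line to line.

**Proof of Theorem 3.** Let $D_n=\{d:\Phi_n(d)\le\Phi_n(0)\}$. For $n<\bar n$ and $d\in D_n$, (3) gives $\sum_{k<n}\|d_k\|^2+\|d\|^2\le2\alpha L(\theta_0)$. By Cauchy–Schwarz,
$$\theta_n+D_n\subset U,\qquad\sum_{n<\bar n}\|d_n\|\le\sqrt{2tL(\theta_0)}.\tag{11}$$
The exact iterates lie in $U$ for the same reason.

Put $b_n=\alpha\nabla L(\theta_n)$, $Z_n=\alpha\nabla^2L(\theta_n)$ and $\beta=1+\bar\zeta$. Assume $\alpha\ell\le\mu_0$, with $\mu_0\le\frac12$ from Lemma 3. On $U-\theta_n$ we have $\frac12I\preceq\nabla^2\Phi_n\preceq\beta I$. Hence $D_n$ is convex, and $\|d\|\le4\|b_n\|$ on $D_n$.

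The first line search lowers $\Phi_n$ by at least $\|b_n\|^2/(2\beta)$. By convexity, the total decrease is at most $\|b_n\|\|d_n\|$. So $\|b_n\|\le2\beta\|d_n\|$, and
$$\eta_n:=\sup_{D_n}\|\nabla^2\Phi_n-I-Z_n\|\le\min\{\beta,\;8\beta\alpha M\|d_n\|\}.\tag{12}$$

Let $d^\circ,b^\circ,e^\circ$ be the vectors of Lemma 3 for $(Z_n,b_n)$. Lemma 4 gives $\|d_n-d^\circ\|\le C\eta_n\|b_n\|$. Since $\|b_{n+1}-b_n-Z_nd_n\|\le\eta_n\|d_n\|$, it follows that
$$\|b_{n+1}-b^\circ\|+\|e_n-e^\circ\|\le C\eta_n\|b_n\|.$$
All four vectors have norm at most $C\|b_n\|$. Because $G$ in Lemma 3 is a polynomial, we also have $\|G(Z_{n+1})-G(Z_n)\|\le C\eta_n$. Thus $V_n=\langle b_n,G(Z_n)b_n\rangle\ge\frac12\|b_n\|^2$ satisfies
$$V_{n+1}+\|e_n\|^2\le(1+C\alpha\ell+C\eta_n)V_n.$$
Iterating, and using (11) and (12), gives $\sum_{n<\bar n}\|e_n\|^2\le\Gamma V_0$. This is the first estimate.

Next, we have
$$\theta_{n+1}+\alpha\nabla L(\theta_{n+1})=\theta_n+e_n,\qquad\hat\theta_{n+1}+\alpha\nabla L(\hat\theta_{n+1})=\hat\theta_n.$$
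Subtracting and using $\nabla^2L\succeq-\ell I$ gives
$$(1-\alpha\ell)\|\theta_{n+1}-\hat\theta_{n+1}\|\le\|\theta_n-\hat\theta_n\|+\|e_n\|.$$
Therefore $\|\theta_n-\hat\theta_n\|\le e^{2\ell t}\sqrt{\bar n}\,(\sum_k\|e_k\|^2)^{1/2}$. After enlarging $C$, this is the second estimate.

For $\bar\zeta>2K^2$, use the example of Theorem 2(b) with $\alpha=\varepsilon$ and $\bar n=\lfloor1/\varepsilon\rfloor$. It has $\ell=M=0$ and $\|\nabla L(\theta_0)\|=O(1)$, but its final error does not tend to zero. ∎

**Proof of Theorem 4.** Write $F_n=F(\theta_n)$, $J=DF$ and $J_0=J(\theta_0)$. Fix $c'\in(\rho(H),c)$.

*The linear model.* Let $\bar J$ be any matrix with $\bar J\bar J^T=H$. For $f\in\mathbb R^N$, let $d^\circ$ be the $K$-th CG iterate for $\frac12\|d\|^2+\frac\alpha2\|f+\bar Jd\|^2$, and put $f^\circ=f+\bar Jd^\circ$.

On the range of $\bar J^T$, the matrix $A=\bar J^T\bar J$ is positive definite. The map $x\mapsto\bar Jx$ is an isometry from this range, with the norm $\|\cdot\|_A$, onto $\mathbb R^N$. It carries $A$ to $H$ and the IGD($K$) step to $f\mapsto f^\circ$. By (8) there is a norm $\|\cdot\|_*$, depending only on $H,\alpha,K,c'$, with $\|f^\circ\|_*\le c'\|f\|_*$. Scale it so that $\|f\|\le\|f\|_*\le C_0\|f\|$. Let $U$ be the ball of radius $\sqrt\alpha\,C_0\|F_0\|/(1-c)$ about $\theta_0$.

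*Initialization.* By the law of large numbers, $J_0J_0^T\to H$ in probability. The expectation $\mathbb E\|F_0\|^2$ does not depend on $m$, and $\max_j\|w_j\|=O(\sqrt{\log m})$ with probability tending to one. Moreover,
$$\|J(\theta)-J(\theta')\|^2\le\frac1m\sum_j\|D\psi(w_j)-D\psi(w_j')\|^2,$$
and $D^2\psi$ grows at most polynomially. So for any fixed $\varepsilon>0$, with probability tending to one,
$$\|J_0J_0^T-H\|\le\varepsilon,\qquad\|F_0\|\operatorname{Lip}(J|_U)\le\varepsilon.$$
For small $\varepsilon$ choose $\bar J=H^{1/2}(J_0J_0^T)^{-1/2}J_0$. On $U$ we then have $\|J-\bar J\|\le C\varepsilon$ and $\|F\|\le C\|F_0\|$. Since $\nabla^2L=J^TJ+\sum_iF_i\nabla^2F_i$, we also have $\|\nabla^2L-\bar J^T\bar J\|\le C\varepsilon$ there.

*Induction.* Suppose $\|F_k\|_*\le c^k\|F_0\|_*$ for $k\le n$. The inequality $\Phi_k(d)\le\Phi_k(0)$ implies $\|d\|\le\sqrt\alpha\|F_k\|$, so $\theta_n+D_n\subset U$. For small $\varepsilon$, the function $\Phi_n$ is strongly convex on $U-\theta_n$.

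Apply Lemma 4 with $B=I+\alpha\bar J^T\bar J$ and $b=\alpha\bar J^TF_n$. Its hypotheses hold with tolerance $C\varepsilon$, because $\|b\|\ge\alpha\lambda_{\min}(H)^{1/2}\|F_n\|$. We obtain $\|d_n-d^\circ\|\le C\varepsilon\|F_n\|$, and therefore
$$\|F_{n+1}-F_n^\circ\|\le C\varepsilon\|F_n\|.\tag{13}$$
For small $\varepsilon$ this gives $\|F_{n+1}\|_*\le c\|F_n\|_*$. The induction closes, which proves the rate.

*Tracking.* Under (2), transport the form $E$ of (9) to $\mathbb R^N$. Its square root is a seminorm on pairs, so (9) and (13) give
$$E(F_{n+1},R^{n+1}F_0)^{1/2}\le E(F_n,R^nF_0)^{1/2}+C\varepsilon c^n\|F_0\|.$$
Sum over $n$ and finish as in Theorem 2(a). The additional error is $C\varepsilon\|F_0\|$, which is at most $\eta\|F_0\|$ for small $\varepsilon$. ∎

### B.1 Lemmas used in the proofs of Theorems 3 and 4

**Lemma 3.** *Let $0<\bar\zeta<2K^2$. There are $\mu_0\in(0,\frac12]$ and a polynomial $G$, with $G\ge\frac12$ on $[-\mu_0,\bar\zeta]$, such that the following holds. Let $Z$ be symmetric with spectrum in $[-\mu,\bar\zeta]$, where $0\le\mu\le\mu_0$. Let $d^\circ$ be the $K$-th CG iterate for $(I+Z)d=-b$ started at zero. Put $b^\circ=b+Zd^\circ$ and $e^\circ=d^\circ+b^\circ$. Then*
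$$\langle b^\circ,G(Z)b^\circ\rangle+\|e^\circ\|^2\le\langle b,G(Z)b\rangle+6\mu\|b\|^2.$$

*Proof.* We use the damped Chebyshev polynomial (Hairer and Wanner 1996)
$$p(\zeta)=\frac{T_K(a-a'\zeta)}{T_K(a)},\qquad a'=\frac{T_K(a)}{T_K'(a)},\qquad a>1.$$
It has $p(0)=1$ and $p'(0)=-1$. As $a\downarrow1$ we have $(1+a)/a'\to2K^2$. We can therefore fix $a$ so that $|p|<1$ on $(0,\bar\zeta]$. Define the polynomials
$$q=\frac{1-p}\zeta,\qquad\chi=\frac{(1+\zeta)q-1}\zeta.$$
On $[0,\bar\zeta]$ we have $q>0$. The function $\delta=\zeta\chi/(1+q)$ vanishes at $0$. Elsewhere it equals $(r-p)/(1-rp)$ with $r=1/(1+\zeta)$. Hence $|\delta|<1$ on $[0,\bar\zeta]$.

In an eigenbasis of $Z$, write $e=e^\circ$ and $s=(1-r)b$. Then
$$d^\circ=r(e-b),\qquad b^\circ=rb+(1-r)e,\qquad q-r=(1-r)\chi.$$
So for any number $w$,
$$2e(d^\circ+qb)-\zeta w\big((b^\circ)^2-b^2\big)=w(2+\zeta)s^2+2\big(\chi-w(1-r)\big)se+\big(2r-w\zeta(1-r)^2\big)e^2.\tag{14}$$
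This quadratic form in $(s,e)$ has determinant $2w(1+q)-w^2\zeta^2-\chi^2$. For $w=\chi^2/(1+q)+\epsilon$ the determinant equals
$$(1-\delta^2)\big(\chi^2+2\epsilon(1+q)\big)-\epsilon^2\zeta^2.$$
For small $\epsilon>0$, the form is therefore positive definite throughout $[0,\bar\zeta]$. By compactness we may replace $w$ by a uniformly close positive polynomial and enlarge the interval to $[-\mu_0,\bar\zeta]$, while keeping (14) at least $\kappa e^2$ for some $\kappa>0$.

CG orthogonality gives $\langle e^\circ,d^\circ+q(Z)b\rangle=0$. Summing (14), and writing $\Omega=Zw(Z)$, we get
$$\langle b^\circ,\Omega b^\circ\rangle+\kappa\|e^\circ\|^2\le\langle b,\Omega b\rangle.\tag{15}$$
Also $e^\circ\perp d^\circ$, which gives $(1-\mu)\|d^\circ\|^2\le-\langle b,d^\circ\rangle$. Hence
$$\|b^\circ\|^2=\|e^\circ\|^2+\|d^\circ\|^2\le\|e^\circ\|^2+(1+6\mu)\|b\|^2.\tag{16}$$
Adding $2/\kappa$ times (15) to (16) proves the inequality with $G=1+2\zeta w/\kappa$. Since $G\ge1$ on $[0,\bar\zeta]$, shrinking $\mu_0$ ensures $G\ge\frac12$ on $[-\mu_0,\bar\zeta]$. ∎

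**Lemma 4.** *Let $\Phi$ be $C^2$, with $D=\{\Phi\le\Phi(0)\}$ compact and convex. Suppose that the symmetric matrix $B$, and $\nabla^2\Phi$ on $D$, have spectra in $[\frac12,\beta]$. Suppose also that*
$$\sup_D\|\nabla^2\Phi-B\|\le\eta,\qquad\|\nabla\Phi(0)-b\|\le\eta\|b\|.$$
*Then the $K$-th L-BFGS iterate for $\Phi$ and the $K$-th CG iterate for $Bd=-b$, both started at zero, differ by at most $C(K,\beta)\,\eta\|b\|$.*

*Proof.* Write $d^k$ for the inner iterates and $g_k$ for the gradients. Put $s_k=d^{k+1}-d^k$ and $y_k=g_{k+1}-g_k$. L-BFGS searches along $-Q_kg_k$, where $Q_k$ is obtained from $I$ by applying, for each stored pair in order,
$$Q\mapsto\Big(I-\frac{sy^T}{s^Ty}\Big)Q\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.$$

First run the method on the quadratic $b^Td+\frac12d^TBd$. If its first $k$ steps are those of CG, then $g_k\perp s_i$ for $i<k$ and $g_k\perp y_i$ for $i<k-1$. Hence
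$$Q_kg_k=g_k-\frac{y_{k-1}^Tg_k}{s_{k-1}^Ty_{k-1}}\,s_{k-1},$$
which spans the next CG direction. So this run is CG, and it remains to compare two L-BFGS runs. We mark the run on $\Phi$ with tildes.

In either run, let $v_k=Q_kg_k/\|Q_kg_k\|$, and let $B_k$ be the mean Hessian along the $k$-th step. The exact line search gives
$$s_k=-\frac{\langle g_k,v_k\rangle}{\langle v_k,B_kv_k\rangle}\,v_k,\qquad y_k=B_ks_k.\tag{17}$$
Thus $\|s_k\|\le2\|g_k\|$ and $\|g_{k+1}\|\le C\|g_k\|$. These bounds prove the lemma for $\eta\ge1$, so assume $\eta<1$.

The update of $Q$ is unchanged when $(s_i,y_i)$ is replaced by $(v_i,B_iv_i)$, and its denominators are then at least $\frac12$. Hence $Q_k$ is bounded and is a Lipschitz function of $(v_i,B_i)_{i<k}$. The inverse $Q_k^{-1}$ is also bounded, because each update increases it by at most $yy^T/s^Ty$.

Put $\epsilon=\eta\|b\|$. We prove by induction that
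$$\|\tilde d^k-d^k\|\le C\epsilon,\qquad\|\tilde v_k-v_k\|\le C\epsilon/\|g_k\|.$$
The first bound holds at $k=0$. At step $k$ it implies $\|\tilde g_k-g_k\|\le C\epsilon$. If either gradient vanishes, all remaining steps of both runs are $O(\epsilon)$, and we are done.

Otherwise, use $\|\tilde B_i-B\|\le\eta$ and $\|g_k\|\le C\|g_i\|\le C\|b\|$ for $i<k$. The earlier bounds on $v_i$ then give $\|\tilde Q_k-Q_k\|\le C\epsilon/\|g_k\|$. Therefore $\|\tilde Q_k\tilde g_k-Q_kg_k\|\le C\epsilon$. Since $\|Q_kg_k\|\ge\|g_k\|/C$, the bound on $v_k$ follows. Finally, (17) gives $\|\tilde s_k-s_k\|\le C\epsilon$, which proves the first bound at step $k+1$. ∎
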